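# Polynomial Slowdown of Simple Evolutionary Algorithms under Factorizing Stable Mutation Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cauchy and other stable distributions are the usual heavy-tailed substitutes for normal mutations. The long-run convergence rates are determined for two evolutionary algorithms that minimize the sphere function in large dimension $n$, using a scalar step size and independent symmetric $\alpha$-stable mutation components, $1\le\alpha<2$. If the $(1+1)$-EA is controlled by the one-fifth success rule, either in idealized form or with a damping such as $\sqrt{n+1}$, then its rate is $\Theta(n^{-2}\log n)$ for Cauchy mutations and $\Theta(n^{-2/\alpha})$ for $1<\alpha<2$. The order known for normal mutations is $1/n$. The loss occurs because, from every starting point, the error condenses onto a few coordinates. For the $(1,\lambda)$-EA with fixed $\lambda\ge3$ no step size rule avoids a polynomial loss: the best expected rate is $n^{-\lambda\alpha/((\lambda+1)\alpha-2)+o(1)}$.

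## 1 Introduction

Evolutionary algorithms (EAs) in continuous search spaces traditionally draw their mutations from a normal distribution. Cauchy mutations [1, 2] and, more generally, stable or Lévy mutations [3] were proposed because long jumps may help to leave local optima. The circumstances in which they do so were examined in [4]. Once the right basin has been found, however, the algorithm must still converge. This raises the question of what heavy tails cost locally.

Rudolph [5] approached the question for *factorizing* mutation distributions, whose components are independent and identically distributed. Assuming finite fourth moments, he used a normal approximation to obtain asymptotically the same one-step progress as for normal mutations, and he inferred that the usual step size control can be retained. Heavier tails were left open. His subsequent progress rate analysis [6] found that spherical Cauchy mutations have the same order of local convergence as normal ones, while nonspherical Cauchy mutations are slower. More recently, de Nobel et al. [7] tested the one-fifth success rule of Rechenberg [8] with several factorizing distributions in dimensions up to 50. They observed a slowdown for Cauchy mutations that grew with the dimension but remained moderate.

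For isotropic mutations the analysis of entire runs is well developed. Versions of the success rule converge at rate $\Theta(1/n)$ on the sphere [9, 10], and linear convergence extends to much larger function classes [11, 12]. The results for the sphere exploit that the direction of the current position is irrelevant. Under factorizing stable mutations the progress depends on this direction, and the direction is in turn produced by the algorithm. The dependence of the long-run rate on the dimension does not seem to have been determined in this situation.

This is done here for the two algorithms of [5] and the objective function $f(\mathbf x)=\|\mathbf x\|^2$. The $(1+1)$-EA replaces its parent by a single offspring if the offspring is no worse. The $(1,\lambda)$-EA always moves to the best of $\lambda$ offspring. By *rate* is meant the long-run decrease of $\log\|\mathbf X_t\|$ per generation, so that its reciprocal measures the number of generations per digit of accuracy. Table 1 lists the results.

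| mutation components | $(1+1)$-EA, success rules of Definition 1 | $(1,\lambda)$-EA, best step size rule |
|---|---|---|
| Cauchy ($\alpha=1$) | $\Theta(n^{-2}\log n)$ | $n^{-\lambda/(\lambda-1)+o(1)}$ |
| stable, $1<\alpha<2$ | $\Theta(n^{-2/\alpha})$ | $n^{-\lambda\alpha/((\lambda+1)\alpha-2)+o(1)}$ |

**Table 1.** Rates on the sphere for large $n$ with a scalar step size. The $(1+1)$ rates hold almost surely (Theorem 11). The $(1,\lambda)$ rates hold in expectation for fixed $\lambda\ge3$ (Theorem 12).

In particular, the $(1+1)$-EA tested in [7] needs $\Theta(n^2/\log n)$ evaluations per digit with Cauchy mutations. A calculation at a fixed position such as $(1,\dots,1)$ does not reveal this, since the one-step progress there is of order $1/n$. But selection contracts a large coordinate more slowly, in relative terms, than a small one. Large coordinates therefore fall behind until a few of them dominate the error, and the algorithm ends up with the progress of its least favorable directions.

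## 2 Asymptotical Results

Throughout, $\alpha\in[1,2)$ is fixed, $\|\cdot\|_p$ is the $\ell_p$ norm, and $\|\cdot\|=\|\cdot\|_2$.

**Definition 1.** A *stable mutation vector* $\mathbf Z$ has $n$ independent components with characteristic function $\exp(-|t|^\alpha)$. The $(1+1)$-EA draws independent copies $\mathbf Z_t$ and sets $\mathbf X_{t+1}=\mathbf X_t+\sigma_t\mathbf Z_t1_{S_t}$, where $S_t=\{\|\mathbf X_t+\sigma_t\mathbf Z_t\|\le\|\mathbf X_t\|\}$ is the event of a success. Two *success rules* are considered.

- **(A)** The step size $\sigma_t$ is any function of the past for which the conditional probability of $S_t$ lies in a fixed interval $[p_-,p_+]\subset(0,1/2)$.
- **(B)** The initial step size $\sigma_0>0$ is arbitrary, and $\sigma_{t+1}=\sigma_t\exp((1_{S_t}-p_*)/d)$. Here $p_*\in(0,1/2)$ is fixed and $\log^2n\le d\le n^\beta$ for a fixed $\beta<1/\alpha$. □

The rule used in [7] is (B) with $p_*=1/5$ and $d=\sqrt{n+1}$. The following standard facts about stable laws are needed [13, 14].

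- **(S1)** The density $f_\sigma$ of $\sigma Z_1$ is even and lies between constant multiples of $\sigma^\alpha(\sigma+|w|)^{-1-\alpha}$.
- **(S2)** The scalar product $\mathbf x'\mathbf Z$ is distributed as $\|\mathbf x\|_\alpha Z_1$.
- **(S3)** One may write $Z_i=\sqrt{2V_i}\,N_i$ with independent factors. Here $N_i$ is standard normal and $V_i$ is positive $\alpha/2$-stable, with $\mathsf E[V_i^{-1/2}]<\infty$ and $\mathsf P\{V_i>v\}\ge cv^{-\alpha/2}$ for $v\ge1$.
- **(S4)** If $\alpha>1$ and $Y=x_1Z_1+x_2Z_2$, then $\mathsf E[x_jZ_j\mid Y]=Y|x_j|^\alpha/(|x_1|^\alpha+|x_2|^\alpha)$ for $j=1,2$.

The positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ may depend on the fixed parameters, but never on $n$ or on the state. The dimension is always assumed to be sufficiently large.

Consider one generation starting from the state $(\mathbf x,\sigma)$, and let $\Delta$ denote the increment of a quantity in this generation. By symmetry it may be assumed that all $x_i\ge0$ and that $x_1=M:=\|\mathbf x\|_\infty$. Set
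$$\mathbf W=\sigma\mathbf Z,\qquad s=n^{1/\alpha}\sigma,\qquad a=n^{-1/\alpha}\|\mathbf x\|_\alpha,\qquad u=\log(s/a),\qquad k_p=\sum_i(x_i/M)^p .$$
The number $k_p\in[1,n]$ is an effective count of the large coordinates.

The gain of coordinate $i$ is $h_i=-2x_iW_i-W_i^2$. Write $H_I=\sum_{i\in I}h_i$, let $H$ be the total gain, and let the subscript $-i$ indicate that coordinate $i$ is omitted. Thus $S=\{H\ge0\}$. The notation $\mathsf E[Y;S]$ means $\mathsf E[Y1_S]$, and $y_\pm=\max\{\pm y,0\}$. Finally, put
$$\delta_i=\min\Big\{1,\frac{|W_i|}{x_i}\Big\},\qquad \zeta_i=\frac{W_i}{x_i}1_{\{|W_i|\le x_i/2\}},\qquad L_i=\Big(\log\Big|1+\frac{W_i}{x_i}\Big|\Big)_-1_{\{|W_i|>x_i/2\}},$$
$$\Lambda=-2\sum_ix_iW_i1_{\{|W_i|\le3x_i\}}.$$
If $x_i=0$, the first three quantities occur only with weight zero.

Integration of (S1) gives
$$\mathsf E[\delta_i^2+L_i+L_i^2]\le C(\sigma/x_i)^\alpha,\qquad \mathsf P\{L_i>y\}\le Ce^{-y},\tag{1}$$
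$$\mathsf P\{\|\mathbf W_I\|>ys\}\le C\frac{|I|}{n}y^{-\alpha},\qquad \mathsf P\{\|\mathbf W_{-i}\|_\infty\le ys\}\le e^{-c\min\{n,\,y^{-\alpha}\}}.\tag{2}$$
The next three inequalities hold pointwise, the second for $p\ge2$:
$$\log|1+W_i/x_i|\ge\zeta_i-\zeta_i^2-L_i\ge-2\delta_i-L_i,\tag{3}$$
$$|x_i+W_i|^p-x_i^p\le p\,x_i^p\zeta_i+C_p\,(x_i^p\delta_i^2+|W_i|^p),\tag{4}$$
$$\Lambda-\tfrac53\|\mathbf W\|^2\le H\le\Lambda-\tfrac13\|\mathbf W\|^2 .\tag{5}$$

By (S2), the variable $\tilde Z=\mathbf x'\mathbf W/(sa)$ is distributed as $Z_1$, and $S=\{-2\tilde Z\ge e^u\|\mathbf W\|^2/s^2\}$. In view of (2) there is a constant $b\ge2$ such that
$$\mathsf P(S)<p_-\quad\text{if } u\ge b-1,\qquad \mathsf P(S)>p_+\quad\text{if } u\le1-b.\tag{6}$$
For rule (B) take $p_-=p_*/2$ and $p_+=(p_*+1/2)/2$ here.

A state is called *balanced* if $|u|\le b$. Under rule (A) every visited state is balanced. **Balanced states will always be rescaled so that $a=1$.** Then
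$$\sum_ix_i^\alpha=n,\qquad 1\le M\le n^{1/\alpha},\qquad \sigma^\alpha\asymp1/n,\qquad \sigma M\le C.$$

**Lemma 2.** Let $I\subseteq\{1,\dots,n\}$.

(a) In every state, $\mathsf P\{|H_I|>y\,s(s+a)\}\le Cy^{-\alpha/2}$ for $y>0$.

(b) In every state, $H_I$ has a density bounded by $C/s^2$ if $|I|\ge n-2$.

(c) In a balanced state, $\mathsf P\{H_I\ge c\}\ge c$ if $\sum_{j\in I}x_j^\alpha\ge n/2$.

**Proof:** Part (a) follows from (S2) and (2).

For (b), split $I$ into two nearly equal halves, and let $j$ and $l$ index the largest $V_i$ of (S3) in each half. Condition on all $V_i$ and on all $N_i$ except $N_j,N_l$. The pair $(x_j+W_j,\,x_l+W_l)$ then has a density of at most $1/(4\pi\sigma^2\sqrt{V_jV_l})$. Confining $H_I$ to an interval of length $t$ confines this pair to an annulus of area at most $\pi t$. The two maxima are independent, and (S3) gives $\mathsf E[V_j^{-1/2}]\le Cn^{-1/\alpha}$, and likewise for $V_l$. This proves (b).

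For (c), fix a small $\varepsilon>0$ and condition on $|W_j|\le\varepsilon$ for all $j\in I$. The probability of this event is bounded below in terms of $\varepsilon$, and the $W_j$ remain independent and symmetric. The constants in the remainder of the proof do not depend on $\varepsilon$.

Let $D=\sum_{j\in I}\min\{1,x_j^2W_j^2\}$. If $x_j\ge1/4$, integration over $[w_0/2,w_0]$ with $w_0=\min\{\varepsilon,1/x_j\}\ge c\sigma$ shows that the $j$th term has mean at least $c\varepsilon^{2-\alpha}x_j^\alpha/n$. Hence $\mathsf E[D]\ge c\varepsilon^{2-\alpha}$. Since $\mathsf V[D]\le\mathsf E[D]$, the Paley–Zygmund inequality gives $D\ge c\varepsilon^{2-\alpha}$ with probability at least $c\varepsilon^{2-\alpha}$. By Chernoff's bound, $\|\mathbf W_I\|^2\le C\varepsilon^{2-\alpha}$ fails with probability at most $\exp(-c\varepsilon^{-\alpha})$.

Both events depend only on the moduli $|W_j|$. Given these, the Paley–Zygmund inequality for random signs yields $-2\sum_{j\in I}x_jW_j\ge\sqrt D$ with probability at least $3/32$. So $H_I\ge c\varepsilon^{1-\alpha/2}-C\varepsilon^{2-\alpha}>0$ with probability bounded below, once $\varepsilon$ is small enough. □

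Define
$$\tau(y)=\frac{y^{-\alpha}}n,\qquad \rho_0(y)=\begin{cases}y^{\alpha-2}/n,&\alpha>1,\\ \log(e+y)/(ny),&\alpha=1.\end{cases}$$
In a balanced state, $\tau(y)$ bounds the order of the probability that a coordinate of size $y$ receives a mutation of its own size. The next lemma shows that the decreasing function $\rho_0$ describes the relative pull of selection on large coordinates. It will be essential that one and the same constant $\kappa$ serves all coordinates.

**Lemma 3.** For every balanced state there is a number $\kappa\asymp1/n$ such that, for all $i$ with $x_i>0$,
$$g_i:=-\mathsf E[\zeta_i;S]=\rho(x_i)+O(\tau(x_i)),\qquad\text{where }\ \rho(y)=\begin{cases}\kappa\,y^{\alpha-2},&\alpha>1,\\ \kappa\,(\log y)_+/y,&\alpha=1.\end{cases}$$

**Proof:** Let $y=x_i$. Pairing the values $W_i=\pm w$ gives
$$y\,g_i=\int_0^{y/2}w\,Q(w)f_\sigma(w)\,dw,\qquad Q(w)=\mathsf P\{|H_{-i}-w^2|\le2yw\}.\tag{7}$$
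Lemma 2 shows that $Q(w)\le Cyw$ and $1-Q(w)\le C(yw)^{-\alpha/2}$. For bounded $y$ it follows that both $g_i$ and $\rho(y)$ are $O(\tau(y))$. For $y\ge2$ it follows that
$$y\,g_i=\int_{1/y}^{y/2}wf_\sigma(w)\,dw+O(y^{\alpha-1}/n).$$
If $\alpha=1$, then $f_\sigma(w)=\sigma/(\pi(\sigma^2+w^2))$. Since $\sigma y\le C$, the integral equals $(2\sigma/\pi)\log y+O(1/n)$. Thus $\kappa=2\sigma/\pi$ works.

Let $\alpha>1$. The last display gives $g_i\le Cy^{\alpha-2}/n$. Restricting (7) to $[K/y,2K/y]$ with a large constant $K$ gives a matching lower bound whenever $y$ exceeds some constant. If $M$ is below that constant, take $\kappa=1/n$. Otherwise take $\kappa=g_1M^{2-\alpha}\asymp1/n$.

Fix $i\ne1$, let $I$ consist of all indices other than $1$ and $i$, and put $S'=\{H_I\ge2x_1W_1+2x_iW_i\}$. It is claimed that
$$g_j=-\mathsf E[W_j/x_j;S']+O(\tau(x_j)),\qquad j\in\{1,i\}.\tag{8}$$
Write $y=x_j$, and let $l$ be the other index. Three changes lead from $g_j$ to the right-hand side.

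1. Delete $W_l^2$ from the inequality defining $S$. By Lemma 2(b) the error is at most $C\,\mathsf E|W_j/y|\cdot\mathsf E\min\{1,W_l^2\}\le C\sigma/(ny)$. This is $O(\tau(y))$ because $\sigma y^{\alpha-1}\le\sigma M\le C$.
2. Delete $W_j^2$. Given all other components, this matters only if $W_j$ lies in a set of the form $\{w:|w|\le y/2,\ 2yw\le h<2yw+w^2\}$. All points of this set have modulus of order $w_0=|h|/y$. If it is nonempty, then $w_0=O(y)$ and its length is $O(w_0^2/y)$. The error is $O(w_0^{2-\alpha}/(ny^2))=O(\tau(y))$.
3. Remove the truncation in $\zeta_j$. The error is at most $\mathsf E[|W_j|/y;\,|W_j|>y/2]=O(\tau(y))$.

This proves (8). By (S4), the number $x_j^{2-\alpha}\,\mathsf E[W_j/x_j;S']$ is the same for $j=1$ and $j=i$. Since $x_i\le M$, one obtains $x_i^{2-\alpha}g_i=\kappa+O(x_i^{2-2\alpha}/n)$, as asserted. □

**Lemma 4.** In a balanced state:

(a) $\mathsf E[\Delta\log M]\ge-\rho(M)-C\tau(M)\ge-C\rho_0(M)$.

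(b) $\mathsf E[h_i;S]=2x_i^2\rho(x_i)+O((1+x_i^{2-\alpha})/n)$.

(c) $\mathsf E[H;S]\asymp1+\sum_ix_i^2\rho(x_i)\asymp\sum_ix_i^2\rho_0(x_i)$.

(d) $\mathsf E[\Delta\|\mathbf x\|_4^4]\le-4\sum_ix_i^4\,(\rho(x_i)-C_1\tau(x_i))$ for a constant $C_1$.

**Proof:** Part (a) follows from (1), (3) and Lemma 3.

For (b), note that $h_i=-2x_i^2\zeta_i+O(x_i^2\delta_i^2)$ if $|W_i|\le3x_i$. Otherwise $W_i^2/3\le-h_i\le2W_i^2$, and a success forces $W_i^2\le6|Y|$ with $Y=\sum_{j\ne i}x_jW_j$. This case contributes at most $C\,\mathsf E[|Y|^{1-\alpha/2}]/n\le C/n$ in modulus.

Summing (b) and using $\sum_ix_i^{2-\alpha}\le n$ gives $\mathsf E[H;S]=2\sum_ix_i^2\rho(x_i)+O(1)$. Lemma 2(c) gives $\mathsf E[H;S]\ge c$. Together these prove (c).

Finally, (5) yields $\mathsf E[\|\mathbf W\|^4;S]\le9\,\mathsf E[\Lambda^2]\le C\sum_ix_i^4\tau(x_i)$. Now (d) follows from (4). □

According to (c), the relative one-step progress is of order $1/n$ on the diagonal and of order $\rho_0(n^{1/\alpha})$ on a coordinate axis. To decide which directions prevail, a scale-invariant potential will be constructed that increases on average unless $k_\alpha$ is bounded. The first ingredient is that a norm of high order profits little from occasional large improvements of single coordinates.

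**Lemma 5.** For every constant $J$ there is a $q\ge4$ such that, in every balanced state,
$$\mathsf E[\Delta\log\|\mathbf x\|_q]\ge-\sum_iw_i\rho(x_i)+J\bar\tau-C_q\frac{\tau(M)}{k_q},$$
where $w_i=x_i^q/\|\mathbf x\|_q^q$ and $\bar\tau=\sum_iw_i\tau(x_i)$.

**Proof:** In this proof and the next, only the constants $C_q$ depend on $q$. Let $\chi_i=(1+\zeta_i)^q-1$ if $|W_i|\le x_i/2$, and $\chi_i=-1$ otherwise. Put $\chi=\sum_iw_i\chi_i$ and $m=\sum_iw_i(\delta_i+L_i)$, so that $|\chi|\le C_qm$. Then
$$\Delta\log\|\mathbf x\|_q\ge1_S\,\chi/q-C_qm^2.\tag{9}$$
Indeed, on $S$ the quantity $\|\mathbf x\|_q^q$ is multiplied by at least $1+\chi$, which settles the case $\chi\ge-1/2$. If $\chi<-1/2$, then $m\ge1/(2C_q)$, and Jensen's inequality with (3) bounds the increment below by $-2m$.

The power mean inequality gives $\bar\tau\le1/n$. Fix $r\in(1/2,1/\alpha)$. Since $\delta_i\le|W_i/x_i|^{\alpha r}$, one has $\mathsf E[m]\le C\bar\tau^{\,r}$. Independence and (1) now yield
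$$\mathsf E[m^2]\le C\sum_iw_i^2\tau(x_i)+(\mathsf E[m])^2\le C\tau(M)/k_q+o(\bar\tau)$$
uniformly as $n\to\infty$, because $w_i\tau(x_i)\le w_1\tau(M)=\tau(M)/k_q$.

The function $\phi_q(z)=((1+z)^q-1)/q-z$ is nonnegative on $[-1/2,1/2]$ and at least $|z|/2$ on $[-1/2,-2/q]$. By Lemma 3,
$$\mathsf E[\chi_i;S]/q\ge-\rho(x_i)-C\tau(x_i)+\mathsf E[\phi_q(\zeta_i);S].$$
If $i\neq1$, then $\sum_{j\ne i}x_j^\alpha\ge n/2$, so $\mathsf P\{H_{-i}\ge0\}\ge c$ by Lemma 2(c). The independent events $\{H_{-i}\ge0\}$ and $\{\zeta_i<0\}$ together imply $S$. Hence, for $i\ne1$, $x_i\ge1/2$ and $\sigma\le1/q$,
$$\mathsf E[\phi_q(\zeta_i);S]\ge J_q\tau(x_i),\qquad J_q=c\int_{2/q}^{1/2}z^{-\alpha}\,dz .$$
Coordinates below $1/2$ account for at most half of $\bar\tau$, since $\sum_ix_i^{q-\alpha}\ge n$. The terms involving $\phi_q$ therefore contribute at least $J_q(\bar\tau/2-\tau(M)/k_q)$ to the expectation of (9). Since $\alpha\ge1$, one has $J_q\to\infty$ as $q\to\infty$, and the claim follows. □

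Next the $\ell_q$ norm is compared with the $\ell_4$ norm. The latter can grow through the noise received by small coordinates. This is compensated by adding a multiple of a power of the objective function, which never grows.

**Proposition 6.** There are constants $q,A,C_2$ such that
$$F=\log\|\mathbf x\|_q-\tfrac14\log\Pi,\qquad \Pi=\|\mathbf x\|_4^4+A\|\mathbf x\|^4/n,$$
satisfies $\mathsf E[\Delta F]\ge\tau(M)(1-C_2/k_q)$ in every balanced state.

**Proof:** Choose a constant $y_0$ such that $\rho-C_1\tau$ is positive and decreasing on $[y_0,\infty)$. Put $\tilde\rho(y)=(\rho-C_1\tau)(\max\{y,y_0\})$. This function is nonincreasing, and
$$|\tilde\rho(y)-\rho(y)|\le C\tau(y),\qquad (n\tilde\rho(y))^{2/(2-\alpha)}\le Cy^{-\alpha}.\tag{10}$$
For any $q\ge4$ let $\bar\rho=\sum_iw_i\tilde\rho(x_i)$, with the weights of Lemma 5. Replacing $\rho-C_1\tau$ by $\tilde\rho$ in Lemma 4(d) costs $O(1/n)$ per coordinate. Chebyshev's inequality for the oppositely ordered sequences $x_i^{q-4}$ and $\tilde\rho(x_i)$ then gives
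$$\mathsf E[\Delta\|\mathbf x\|_4^4]\le-4\sum_ix_i^4\tilde\rho(x_i)+C_3\le-4\bar\rho\,\|\mathbf x\|_4^4+C_3 .$$
Let $z=\|\mathbf x\|^2/n\ge1$. Lemma 4(c) gives $\mathsf E[\Delta\|\mathbf x\|^4]/n\le-z\,\mathsf E[H;S]\le-c_1z$. With $A=2C_3/c_1$ it follows that
$$\mathsf E[\Delta\Pi]\le-4\bar\rho\,\Pi+Az\,(4n\bar\rho z-c_1/2).$$

Suppose that the last term is positive, so that $1/z\le Cn\bar\rho$. Hölder's inequality and $a=1$ give $\Pi\ge\|\mathbf x\|_4^4\ge nz^{2+\alpha/(2-\alpha)}$. After division by $\Pi$ the last term is thus at most
$$4A\bar\rho\,z^{-\alpha/(2-\alpha)}\le\frac Cn(n\bar\rho)^{2/(2-\alpha)}\le C\bar\tau ,$$
by Jensen's inequality and (10). In either case, concavity of the logarithm yields
$$-\tfrac14\mathsf E[\Delta\log\Pi]\ge\sum_iw_i\rho(x_i)-C_4\bar\tau,$$
where $C_4$ does not depend on $q$. Apply Lemma 5 with $J=C_4+1$ and use $\bar\tau\ge\tau(M)$. □

From now on $q$ is fixed. It remains to handle states in which $k_q$ is bounded although $k_\alpha$ is large.

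**Proposition 7.** Let $G=-(k_2/n)^{2-2/\alpha}$ if $\alpha>1$, and $G=-\log k_2$ if $\alpha=1$. With $R=k_\alpha/k_2\ge1$, every balanced state satisfies
$$\mathsf E[\Delta G]\ge\tau(M)\,(cR^{2/\alpha-1}-C_5).$$

**Proof:** Let $\alpha>1$, $\gamma=2-2/\alpha$ and $v=k_2/n=M^{-\alpha}/R$. A success with $|W_1|\le M/2$ multiplies $v$ by at most
$$(1-H/\|\mathbf x\|^2)(1+\zeta_1)^{-2}\le1-2\zeta_1+C\zeta_1^2-\tfrac49H/\|\mathbf x\|^2.$$
The event $|W_1|>M/2$ has probability $O(\tau(M))$, and both $|\Delta G|$ and $1_SH/\|\mathbf x\|^2$ are at most one. Concavity of $v^\gamma$ therefore gives
$$\mathsf E[\Delta G]\ge\gamma v^\gamma\big(\tfrac49\mathsf E[H;S]/\|\mathbf x\|^2-2g_1\big)-C\tau(M).$$
The claim follows from $\mathsf E[H;S]\ge c$, $v^\gamma/\|\mathbf x\|^2=R^{1-\gamma}\tau(M)$ and $v^\gamma g_1\le C\tau(M)$.

Let $\alpha=1$. Then $1/\|\mathbf x\|^2=R\tau(M)$ and $R\le M$. By Lemma 4(a),
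$$\mathsf E[\Delta G]\ge\tau(M)(R\,B-C),\qquad B=\mathsf E[H;S]-2\rho(M)\|\mathbf x\|^2 .$$
It suffices to show that $B\ge-C$ always, and that $B\ge c$ when $R$ exceeds a constant. Since $\rho(y)\ge\rho(M)-C\tau(y)$ for $y\le M$, Lemma 4(b) gives
$$\mathsf E[h_i;S]\ge2\rho(M)x_i^2-C(1+x_i)/n.\tag{11}$$
Summation proves $B\ge-C$.

Now let $R$ be large, let $I=\{i:x_i\ge M/\sqrt R\}$, and let $U$ be its complement. Then $|I|\le\sum_{i\in I}x_i\le\|\mathbf x\|^2\sqrt R/M=n/\sqrt R$. By (11), the coordinates in $I$ contribute at least $-C/\sqrt R$ to $B$.

By (S2) and (2), $H_I$ tends to zero in probability as $R\to\infty$, uniformly in the state, and $\mathsf P\{H_I\ge y\}\le C/(y\sqrt R)$ for $y>0$. A success with $H_U<0$ requires $H_I\ge|H_U|$. Conditioning on $H_U$ therefore gives $\mathsf E[(H_U)_-;S]\le C/\sqrt R$. On the other hand, Lemma 2(c) and independence give $\mathsf E[(H_U)_+;S]\ge c$. Thus $\mathsf E[H_U;S]\ge c$.

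Lemma 4(b) also gives $\mathsf E[H_U;S]\ge2\sum_{i\in U}x_i^2\rho(x_i)-C$. Combining the two bounds,
$$\mathsf E[H_U;S]\ge c+c\sum_{i\in U}x_i^2\rho_0(x_i).$$
For $i\in U$ one has $\rho_0(x_i)\ge\rho_0(M/\sqrt R)\ge c\sqrt R\,\rho(M)$, because $M/\sqrt R\ge\sqrt M$. For large $R$ the coordinates in $U$ thus contribute at least $c$ to $B$. □

**Proposition 8.** The function $\Psi=F+G/(2C_5)$ is invariant under scaling of $\mathbf x$ and satisfies $|\Psi|\le C\log n$. In every balanced state,
$$\mathsf E[\Delta\Psi]\ge\frac{k_\alpha/4-C}{n^2}.$$

**Proof:** The first two assertions follow from the definitions and $M\le\|\mathbf x\|_p\le nM$. Propositions 6 and 7 give
$$\mathsf E[\Delta\Psi]\ge\tau(M)\big(\tfrac12+cR^{2/\alpha-1}-C_2/k_q\big),\qquad \tau(M)=k_\alpha/n^2 .$$
The bracket is at least $1/4$ if $k_q\ge4C_2$. Otherwise, Hölder's inequality $R\ge(k_\alpha/k_q)^{(2-\alpha)/(q-\alpha)}$ shows that it is at least $1/4$ as soon as $k_\alpha$ exceeds a constant. For bounded $k_\alpha$ the right-hand side is at least $-C/n^2$. □

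Under rule (B) unbalanced states do occur. The next two lemmas show that they are harmless. The symbol $\preceq$ denotes an inequality up to a factor $C(\log n)^C$.

**Lemma 9.** Let $\xi=\Delta\log\|\mathbf x\|_\alpha$. In every state,
$$\mathsf E|\xi|+\mathsf E[(\Delta\log M)_-]+\mathsf E[(\Delta\Psi)_-]\preceq n^{-1/\alpha}.$$
In a balanced state, moreover, $\mathsf E[\,|\xi|;\,|\xi|>1/(10\log n)\,]\preceq n^{-2}$.

**Proof:** Since $\|\mathbf x\|$ cannot increase, (3) and comparison of norms give
$$|\Delta\log\|\mathbf x\|_p|\le2\log n+L_1\qquad(\alpha\le p\le\infty).\tag{12}$$
By (1), it therefore suffices to estimate the increments truncated at one, and events of probability $O(n^{-10})$ may be discarded. Outside such an event,
$$\|\mathbf W_{-i}\|\ge\frac{s}{\log^2n}\ \text{ for all } i,\qquad \sum_i\min\Big\{1,\frac{|W_i|}s\Big\}^\alpha\le\log^2n,\qquad \Lambda^2\le36\log^2n\sum_ix_i^4\delta_i .$$
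The first bound follows from (2). The second is Chernoff's bound for a sum with mean $O(\log n)$. The third is Hoeffding's inequality for the signs of the $W_i$.

The first two bounds imply $\|\mathbf W\|_\alpha^\alpha\le\log^2n\cdot\max\{s,\|\mathbf W\|\}^\alpha\preceq\|\mathbf W\|^\alpha$. Hence $\min\{1,|\xi|\}\preceq1_S\,n^{-1/\alpha}\|\mathbf W\|/a$. On $S$ one has $\|\mathbf W\|^2\le2sa|\tilde Z|$. This gives $\|\mathbf W\|/a\preceq|\tilde Z|$ in every state and $\|\mathbf W\|/a\le C|\tilde Z|^{1/2}$ in balanced states. Both claims about $\xi$ now follow from $\mathsf P\{|\tilde Z|>y\}\le Cy^{-\alpha}$.

A success also implies $\|\mathbf W_{-i}\|^2\le x_i^2+2|\sum_{j\ne i}x_jW_j|$. This event is independent of $W_i$. By (2) and (S2), its probability is $\preceq(x_i+a)/s+n^{-10}$. Since $\mathsf E[\delta_i]\preceq\sigma/x_i+n^{-10}$, one obtains $\mathsf E[\delta_i;S]\preceq n^{-1/\alpha}(1+a/x_i)$.

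Put $D_p=\sum_ix_i^p\delta_i/\|\mathbf x\|_p^p$ and $D_\infty=\delta_1$. The power mean inequality yields
$$\mathsf E[D_p;S]\preceq n^{-1/\alpha}\qquad(p=4,q,\infty).$$
For $p=q,\infty$, the inequality $|x_i+W_i|\ge x_i(1-\delta_i)$ gives $\min\{1,(\Delta\log\|\mathbf x\|_p)_-\}\le C\,1_SD_p$. On $S$ one has $\|\mathbf W\|^4\le9\Lambda^2$, so (4) and the bound on $\Lambda^2$ give $(\Delta\log\|\mathbf x\|_4)_+\preceq1_SD_4$. The proof is completed by
$$(\Delta\Psi)_-\le(\Delta\log\|\mathbf x\|_q)_-+(\Delta\log\|\mathbf x\|_4)_++C(\Delta\log M)_-,$$
which holds because $\|\mathbf x\|$ does not increase. □

As in the drift analysis of Akimoto, Auger and Glasmachers [10], a badly adapted step size is charged to a penalty term. The penalty used here is
$$\varphi(u)=\int_0^{|u|}\psi(v)\,dv,\qquad \psi(v)=\min\{1,n^{10(|v|-b)}\}.$$

**Lemma 10.** Under rule (B), every state satisfies
$$\mathsf E[\Delta\varphi(u)]\le-\frac cd\,1_{\{|u|>b\}}+\frac{(\log n)^C}{n^2}.$$

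**Proof:** One has $\Delta u=Y-\xi$ with $Y=(1_S-p_*)/d$, and $\log\psi$ is Lipschitz with constant $10\log n$. If $|u|\ge b-1$, then (6) and $d\ge\log^2n$ give
$$\mathsf E[\varphi(u+Y)-\varphi(u)]\le\psi(u)\Big(\operatorname{sign}(u)\,\mathsf E[Y]+\frac{C\log n}{d^2}\Big)\le-\frac{c\,\psi(u)}d .$$
If $|u|<b-1$, the final bound holds up to an additive $O(n^{-10})$. Furthermore,
$$|\varphi(u+Y-\xi)-\varphi(u+Y)|\le C\psi(u)|\xi|+|\xi|\,1_{\{|\xi|>1/(10\log n)\}}.$$
Lemma 9 and $d\le n^\beta$ give $\mathsf E|\xi|=o(1/d)$. The first term is therefore absorbed by $-c\psi(u)/d$. So is the second if $|u|>b$, since then $\psi(u)=1$. If $|u|\le b$, the second term has expectation $\preceq n^{-2}$. □

**Theorem 11.** Let $1\le\alpha<2$, and let the $(1+1)$-EA with stable mutation vectors minimize $\|\mathbf x\|^2$ under rule (A) or (B). Put $r_n=n^{-2}\log n$ if $\alpha=1$, and $r_n=n^{-2/\alpha}$ otherwise. There are constants $c,C,n_0$, depending only on $\alpha$ and the fixed parameters of the rule, such that for all $n\ge n_0$ and all $\mathbf X_0\ne\mathbf 0$, almost surely,
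$$c\,r_n\le\liminf_{T\to\infty}\frac1T\log\frac{\|\mathbf X_0\|}{\|\mathbf X_T\|}\le\limsup_{T\to\infty}\frac1T\log\frac{\|\mathbf X_0\|}{\|\mathbf X_T\|}\le C\,r_n\tag{13}$$
and
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\frac{\|\mathbf X_t\|_\alpha^\alpha}{\|\mathbf X_t\|_\infty^\alpha}\le C.\tag{14}$$
Moreover, with $u_0=\log(n^{2/\alpha}\sigma_0/\|\mathbf X_0\|_\alpha)$, every $T$ satisfies
$$\mathsf E\Big[\log\frac{\|\mathbf X_0\|}{\|\mathbf X_T\|}\Big]\le C\,r_n\big(T+n^2(\log n+|u_0|)\big).\tag{15}$$

**Proof:** In a balanced state $M=(n/k_\alpha)^{1/\alpha}$, so that $r_n\le\rho_0(M)\le Cr_nk_\alpha$. Under rule (A) set $\varepsilon_n=0$. Under rule (B) set $\varepsilon_n=d\,n^{-1/\alpha}(\log n)^{K}$ with a sufficiently large constant $K$. This sequence tends to zero polynomially.

Use Proposition 8 and Lemma 4(a) in balanced states, and Lemma 9 together with $k_\alpha/n^2\le n^{-1/\alpha}$ in unbalanced ones. With Lemma 10, every visited state then satisfies
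$$\mathsf E[\Delta(\Psi-\varepsilon_n\varphi)]\ge\frac{k_\alpha/4-C}{n^2},\qquad \mathsf E[\Delta(\log M-\varepsilon_n\varphi)]\ge-Cr_nk_\alpha.\tag{16}$$

For fixed $n$, all increments involved have bounded conditional second moments, by (1) and (12). By the strong law for martingales, their sums over $t<T$ differ from the sums of their conditional expectations by $o(T)$ almost surely. Since $\Psi-\varepsilon_n\varphi\le C\log n$, the first inequality in (16) gives (14). The second then gives the upper bound in (13), because $M\le\|\mathbf x\|\le\sqrt n\,M$.

Summing the first inequality in expectation gives $\sum_{t<T}\mathsf E[k_\alpha(\mathbf X_t)]\le C(T+n^2(\log n+|u_0|))$. Inserting this into the second proves (15).

For the lower bound, Lemma 4(c) and the monotonicity of $\rho_0$ show that in balanced states
$$-\mathsf E[\Delta\log\|\mathbf x\|]\ge\frac{\mathsf E[H;S]}{2\|\mathbf x\|^2}\ge c\rho_0(M)\ge c\,r_n.$$
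In all other states the progress is nonnegative. Under rule (B), Lemma 10 and $\varphi\ge0$ show that the long-run fraction of unbalanced states is almost surely $\preceq d/n^2$, and hence below $1/2$. This completes the proof of (13). □

Since $k_2\le k_\alpha$, statement (14) implies that in most generations a single coordinate carries a fraction of the objective function value that is bounded below independently of $n$.

The $(1,\lambda)$-EA is considered next. A *step size rule* may now choose $\sigma_t>0$ as any function of the past, even with knowledge of the optimum. Offspring $j$ is
$$\mathbf X_t+\sigma_t\exp(\nu N_{t,j})\,\mathbf Z_{t,j},$$
where $\nu\in[0,1]$, the $N_{t,j}$ are standard normal, and all $N_{t,j}$ and $\mathbf Z_{t,j}$ are independent. The choice $\nu=0$ gives a common step size. The case $\nu>0$ includes log-normal self-adaptation.

**Theorem 12.** Let $1\le\alpha<2$ and $\lambda\ge3$ be fixed, and let the $(1,\lambda)$-EA with stable mutation vectors minimize $\|\mathbf x\|^2$ from $\mathbf X_0\neq\mathbf 0$. Put
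$$\eta=\frac{\lambda\alpha}{(\lambda+1)\alpha-2}>1,$$
and let $\ell_n=\log n$ if $\alpha=1$ and $\ell_n=1$ otherwise.

(a) For all sufficiently large $n$, every step size rule and every $T$,
$$\mathsf E\big[\log(\|\mathbf X_0\|/\|\mathbf X_T\|)\big]\le\tfrac12\log n+C\,T\,(\ell_n/n)^{\eta}.$$

(b) For every $\varepsilon>0$ and all sufficiently large $n$ there is a step size rule with $\nu=0$ such that
$$\liminf_{T\to\infty}\frac1T\,\mathsf E\big[\log(\|\mathbf X_0\|/\|\mathbf X_T\|)\big]\ge n^{-\eta-\varepsilon}.$$

**Proof:** Superscripts $(j)$ refer to offspring $j$, and a star refers to the selected offspring. Formula (7) remains valid if $S$ is replaced by the event that offspring $j$ is selected and $H_{-i}$ is replaced by $H^{(j)}_{-i}-\max_{l\ne j}H^{(l)}$.

(a) Condition on the $\lambda$ step sizes. Let $\sigma$ be the smallest and $\omega\sigma$ the largest, and rescale so that $s=1$. Let $\mathcal E$ be the event that every offspring has a component $i\ne1$ with $|W^{(j)}_i|>4M$. On $\mathcal E$ the value of $M$ at least triples. Put $Y=\min\{1,\Delta\log M\}$.

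Suppose that $M\ge1$. By (3),
$$Y\ge\zeta_1^*-(\zeta_1^*)^2-L_1^*+\tfrac121_{\mathcal E}.$$
Lemma 2(b) gives $Q(w)\le\min\{1,CMw\}$ in (7), and (2) gives $\mathsf P(\mathcal E)\ge cM^{-\lambda\alpha}$. Together with (1) this yields
$$\mathsf E[Y]\ge cM^{-\lambda\alpha}-C\omega^2\rho_0(M).$$
Distinguishing $M\le n$ from $M>n$ shows that $\rho_0(M)\le C\ell_nM^{\alpha-2}/n+(\ell_n/n)^\eta$. The exponents $\lambda\alpha/(2-\alpha)$ and $\eta$ are conjugate, and $\eta<2$. Young's inequality therefore gives
$$\mathsf E[Y]\ge-C\omega^4(\ell_n/n)^\eta.\tag{17}$$

Suppose that $M<1$. Then $Y\ge1_{\mathcal E}-1_{\mathcal E^c}\sum_j(2\delta_1^{(j)}+L_1^{(j)})$. The sum is independent of $\mathcal E$ and has mean at most $C\min\{1,(\omega\sigma/M)^{1/2}\}$. By (2), $\mathsf P(\mathcal E)\ge c$ and $\mathsf P(\mathcal E^c)\le C\max\{M,\sigma\}^{1/2}$. Hence
$$\mathsf E[Y]\ge c-C(\omega\sigma)^{1/2}\ge-C(\omega\sigma)^4.$$
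Since $\sigma^4\le n^{-2}$, inequality (17) holds in this case as well.

Finally $\mathsf E[\omega^4]\le C$. Summation over the generations and $M\le\|\mathbf x\|\le\sqrt n\,M$ prove (a).

(b) Fix $p\in(2\alpha,\lambda\alpha)$, and put $m=p+\alpha-2\in(\alpha,p)$ and $a_m=n^{-1/m}\|\mathbf x\|_m\ge a$. Rescale so that $s=1$. Since $H^*\ge H^{(j)}$ for all $j$, inequality (5) gives
$$\|\mathbf W^*\|^2\le5\min_j\|\mathbf W^{(j)}\|^2+6\max_j|\Lambda^{(j)}|.$$
By (2), $\mathsf P\{\min_j\|\mathbf W^{(j)}\|>y\}\le Cy^{-\lambda\alpha}$, so this minimum has a bounded $p$th moment.

For independent symmetric variables $Y_i$ one has $\mathsf E|\sum Y_i|^r\le\sum\mathsf E|Y_i|^r$ if $1\le r\le2$. If $r>2$, Rosenthal's inequality gives $\mathsf E|\sum Y_i|^r\le C_r(\sum\mathsf E|Y_i|^r+(\sum\mathsf E[Y_i^2])^{r/2})$ [15]. Apply these to $\Lambda$ with $r=p/2>\alpha$. The first sum is at most $C\sum_ix_i^{p-\alpha}/n\le Ca_m^{p-\alpha}$. The additional term for $p>4$ is at most $Ca_m^{p-p\alpha/4}\le C(1+a_m^{p-\alpha})$. Now (4) gives
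$$\mathsf E[\Delta\|\mathbf x\|_p^p]\le-p\sum_ix_i^pg_i^*+C(1+a_m^{p-\alpha}),\qquad g_i^*=-\mathsf E[\zeta_i^*]\ge0.\tag{18}$$

Let $a_m>K$ for a large constant $K$, and let $y=x_i\ge a_m/2$. By Lemma 2(a) there is a constant $C_6\ge1$ such that $Q(w)\ge1/2$ for $C_6a_m/y\le w\le y/2$. The lower endpoint lies in $[\sigma,2C_6]$, because $y\le n^{1/m}a_m$. Thus (7) gives
$$y\,g_i^*\ge\begin{cases}c\,(y/a_m)^{\alpha-1}/n,&\alpha>1,\\ c\,(\log a_m)/n,&\alpha=1.\end{cases}$$
These coordinates carry at least half of $\sum_ix_i^m$. Hence $\sum_ix_i^pg_i^*$ is at least $ca_m^{p-1}$ if $\alpha>1$, and at least $ca_m^{p-1}\log a_m$ if $\alpha=1$. For large $K$, the right-hand side of (18) is therefore at most $-1$ when $a_m>K$. It is at most $C$ when $a_m\le K$.

Let $v=n^{-p/m}$ and use the rule
$$\sigma_{t+1}=\begin{cases}e^{-v}\sigma_t,&\text{if } a_m(\mathbf X_t)\le Ks_t,\\ \sigma_t,&\text{otherwise.}\end{cases}$$
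Put $P_t=\|\mathbf X_t\|_p^p/s_t^p$. When the step size is reduced, $P_t\le K^p/v$, and so the drift of $P_t$ is at most $C$. Otherwise the drift is at most $-1$. Since $P_T\ge0$, the expected number of reductions before time $T$ is at least $(T-P_0)/(C+1)$. Also $\mathsf E[P_T]\le P_0+CT$. Jensen's inequality now gives
$$\mathsf E[\log\|\mathbf X_T\|]\le\log(n\,s_0)+\frac1p\log(P_0+CT)-v\,\frac{T-P_0}{C+1}.$$
The rate is thus at least $cn^{-p/m}$. As $p\uparrow\lambda\alpha$ the exponent $p/m$ tends to $\eta$, which proves (b). □

## 3 Conclusions

The step size control developed for normal mutations does not retain its efficiency under factorizing stable mutations with $1\le\alpha<2$. The success rules of Definition 1 still give linear convergence on the sphere, and they keep the step size in the intended range almost all the time. But while they do so, the error condenses onto a few coordinates. The cost per digit of accuracy is then of order $n^{2/\alpha}$ for $\alpha>1$ and of order $n^2/\log n$ for Cauchy mutations. Under comma selection with fixed $\lambda\ge3$, a polynomial loss persists for every scalar step size rule, including log-normal self-adaptation, and the optimal exponent has been identified.

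The results are asymptotic in the dimension. No numerical value for $n_0$ has been derived, and (15) leaves room for a faster initial phase. They are therefore compatible with the moderate slowdown seen in the experiments of [7]. The proofs do not cover the success rule with constant damping, indices $\alpha<1$, or individual step sizes for the coordinates. The last case deserves particular attention, since individual step sizes could give a lagging coordinate the larger mutations that it needs.
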